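# Independent component analysis in noise of unknown distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

A square invertible mixture of independent real sources is observed in additive noise. The noise is independent of the sources, and in every direction its standard deviation is at most $\sigma$ times that of the signal. Nothing else is known about it. We determine how precisely the law of the observation fixes the mixing matrix, for non-Gaussian sources of finite variance whose characteristic functions have at most isolated real zeros.

The direction of a source is always determined to within $O(\sigma^3)$, uniformly in the dimension. There is a sharp threshold on $\sigma$ below which it is determined exactly. The threshold is positive if and only if the characteristic function of the source has a real zero, and it equals 0 dB for uniform and equiprobable pulse-amplitude sources. When there is no real zero, we characterize the sources for which the cubic order is attained. For infinitely divisible sources with a finite third moment, we find the asymptotic constant to within 3%. Finally, for well-conditioned mixtures of sources whose laws belong to a known finite list and have simple zeros, an estimator attains the rate $\sqrt{N/T}$ in dimension $N$ from $T$ samples, uniformly over noise laws below the threshold.

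*Key words:* Independent components; Non-Gaussian noise; Identifiability; Characteristic function; Infinite divisibility; Blind identification

## 1. Introduction

### 1.1. Problem description

Comon's paper on independent component analysis (ICA) [5] starts from the model

$$y=Mx+v, \tag{1.1}$$

where $x$ has independent components and the noise $v$ has zero mean, finite covariance and an unknown distribution. Because that distribution is unknown, he sets the model aside and defines ICA through a contrast function. His simulations nevertheless show a surprising resistance to non-Gaussian noise. Two uniform sources in uniform noise are separated almost down to a signal to noise ratio of 0 dB.

We return to model (1.1) and ask the following question. *If only the power of the noise is limited, how much of $M$ can the noise conceal?* Its components may be dependent, skewed or impulsive, and its law may be chosen with full knowledge of $M$ and of the source laws. We require only that it be independent of $x$.

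We treat real variables, invertible $M$, and sources whose characteristic functions have at most isolated real zeros. The answer is given one source at a time, and it is governed by those zeros. If there is a zero, noise below a definite power conceals nothing about the direction of the source. If there is none, arbitrarily weak noise can conceal something. For a non-Gaussian source, what it conceals is at most of the order of the cube of its amplitude.

### 1.2. Organization of the paper

The rest of this section reviews earlier work and defines the quantity under study. Section 2 gives the cubic bound, and Section 3 the threshold of exact identification. Section 4 shows when the cubic bound is attained, and treats noise with higher moments. Section 5 deals with finite samples. The proofs are collected in the appendix.

### 1.3. Related works

Identifiability without noise rests on the theorem of Darmois and Skitovich [5, 11]. Gaussian noise of unknown covariance is also well understood, as regards both identifiability [6, 7] and algorithms [1, 9].

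Non-Gaussian noise has been treated under structural assumptions. Noise that is a sum of independent one-dimensional terms can be regarded as a set of extra sources [11, 19]. Bonhomme and Robin [3] impose independence restrictions among the noise components. Gassiat, Le Corff and Lehéricy [8] deconvolve an unknown noise made of independent blocks, and Hälvä et al. [10] use this idea for sources with temporal or spatial dependence. No such structure is available here.

Without structure, the usual approach is to treat the noise as a perturbation of a cumulant tensor, for which sharp bounds exist [2]. The error bound is then proportional to the perturbation, hence of order $\sigma^4$ when the fourth moments of the noise are $O(\sigma^4)$. This approach gives nothing when only the power is bounded, and it does not give exact identification. Under the same fourth moment assumption, Theorem 12 gives $O(\sigma^5)$ and shows that this exponent is the right one. We know of no earlier determination of these exponents or of the threshold in Theorem 8.

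Several of our tools are borrowed.

- Hessians of the logarithm of the characteristic function were introduced in ICA by Yeredor [20]; see also [9].
- Zeros of a Fourier transform have long been used to recognize an unknown blur [4, 12].
- The inequality in Lemma 4(a) is that of Mandelstam and Tamm [15].
- The lattice of zeros used in Property 9 is Schuchman's condition for dither [18].
- Quotients of infinitely divisible characteristic functions are studied in [14].
- Dominating a band-limited perturbation by a heavy-tailed density is a standard device in deconvolution [16].

### 1.4. Preliminary observations

We write $\varphi_z(t)=\mathrm E\,e^{it\cdot z}$ for the characteristic function of $z$, and $e_1,\dots,e_N$ for the canonical basis of $\mathbb R^N$, $N\ge2$. A *source* is a real random variable with zero mean and unit variance whose characteristic function has at most isolated real zeros. The last condition holds for every law with an exponential moment and for every infinitely divisible law.

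**DEFINITION 1.** A *representation of level $\sigma$* of a law on $\mathbb R^N$ is a triple $(M,x,v)$ such that $Mx+v$ has this law, $M$ is invertible, the components of $x$ are independent sources, and $v$ is a zero-mean vector, independent of $x$, with

$$\operatorname{Cov}v\preceq\sigma^2MM^{T}. \tag{1.2}$$

Thus $\sigma=1$ corresponds to 0 dB. No amount of data can distinguish two representations of the same law. To compare their matrices regardless of scale and order, set

$$\operatorname{gap}_j(M,\tilde M)=\min_k\ \sin\angle\big(e_j,\ M^{-1}\tilde Me_k\big).$$

This vanishes exactly when the $j$th column of $M$ is proportional to a column of $\tilde M$.

**DEFINITION 2.** The *ambiguity* $\Delta(\sigma)$ of a source law $\mu$ is the supremum of $\operatorname{gap}_1(M,\tilde M)$ over all $N\ge 2$ and all pairs $(M,x,v)$, $(\tilde M,\tilde x,\tilde v)$ of representations of level $\sigma$ of a common law, with $x_1$ distributed as $\mu$.

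Upper bounds on $\Delta$ are therefore blind and free of the dimension. Our lower bounds will hold in each dimension $N\ge2$, for any choice of the other sources, and with $\tilde x=x$. They are not due to ignorance of the source laws.

**PROPERTY 3.** *Let $Q$ be any orthogonal matrix.*

*(a) At level $1$, the matrices $M$ and $MQ$ can represent the same law, with the same source laws.*

*(b) If the sources have fourth moments, then at any level $\sigma>0$ the noise can bring the mixing directions selected by the fourth-order contrast of [5, Theorem 16] arbitrarily close to those of $MQ$.*

For (a), take $y=Mx+MQ\tilde x$, where $\tilde x$ is an independent copy of $x$. Either term may be called the noise. For (b), take $v=\sigma MQ\xi$, where $\xi$ has i.i.d. standardized components whose kurtosis tends to infinity. The covariance of $y$ stays fixed, while the normalized fourth cumulant tensor tends to that of the noise. The maximizers of the contrast therefore tend to the rotations that separate $\xi$.

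From now on, $\varphi$ denotes the characteristic function of $\mu$, and $h=(\log\varphi)''$ wherever $\varphi\ne0$.

## 2. Statements related to the size of the ambiguity

### 2.1. Standardization

Take two representations as in Definition 2 and multiply them by $M^{-1}$. With $A=M^{-1}\tilde M$, we obtain the equality in law

$$x+w\overset{d}{=}A\tilde x+\tilde w. \tag{2.1}$$

The common covariance $V$ satisfies $I\preceq V\preceq(1+\sigma^2)I$ and $AA^T\preceq V\preceq(1+\sigma^2)AA^T$. Moreover, $\operatorname{Cov}\tilde w\preceq\sigma^2(V-\operatorname{Cov}\tilde w)$. Hence

$$\operatorname{Cov}w\preceq\sigma^2I,\qquad \operatorname{Cov}\tilde w\preceq\sigma^2I,\qquad \|A\|^2\le1+\sigma^2,\qquad\|A^{-1}\|^2\le1+\sigma^2. \tag{2.2}$$

We denote the columns of $A$ by $a_k$, and the rows of $B=A^{-1}$, written as columns, by $b_k$.

### 2.2. An identity involving a single source

**LEMMA 4.** *Let $w$ have zero mean and $\operatorname{Cov}w\preceq\sigma^2I$. Then:*

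*(a) $\operatorname{Re}\varphi_w(t)\ge\cos(\sigma|t|)$ for $\sigma|t|\le\pi/2$;*

*(b) $|\nabla\varphi_w|\le\sigma$ and $\|\nabla^2\varphi_w\|\le\sigma^2$ everywhere;*

*(c) $\|\nabla^2\log\varphi_w(t)\|\le6\sigma^2$ for $\sigma|t|\le1$.*

Consequently the matrix

$$H(t)=\nabla^2\log\varphi_{\tilde w}(t)-\nabla^2\log\varphi_w(t)$$

is defined for $\sigma|t|<\pi/2$, and $\|H(t)\|\le12\sigma^2$ for $\sigma|t|\le1$.

Let $\alpha_k$ be the angle between the lines spanned by $e_1$ and $a_k$. Choose a unit vector $n_k\perp a_k$ whose first coordinate is $\sin\alpha_k$.

**LEMMA 5.** *If $\sigma(|s|+|r|)<\pi/2$ and $\varphi(s\pm r\sin\alpha_k)\neq0$, then*

$$B_{k1}\big[h(s+r\sin\alpha_k)-h(s-r\sin\alpha_k)\big]=e_1^T\big[H(se_1+rn_k)-H(se_1-rn_k)\big]b_k. \tag{2.3}$$

Only one of the $2N$ source laws is left in (2.3). The right-hand side is $O(\sigma^2)$, while $r$ may be of order $1/\sigma$. This is the origin of the exponent 3.

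### 2.3. The cubic bound

Put $\gamma=\max_{|s|\le1}|h(s)+1|$. By Lemma 4, $\gamma$ is well defined and at most $7$. It vanishes only for the Gaussian law.

**THEOREM 6.** *For every non-Gaussian source law,*

$$\Delta(\sigma)\le\frac{24\,\sigma^3}{\gamma}\qquad\text{whenever}\quad\sigma^2\le\frac{\gamma}{200}.$$

## 3. Exact identification

### 3.1. The noise margin of a source

**DEFINITION 7.** A real variable $\xi$ of finite variance *absorbs the zeros* of $\mu$ if, for every real $z$ and every $j\in\{0,1,2\}$,

$$\varphi(z)=\dots=\varphi^{(j)}(z)=0\quad\Longrightarrow\quad\varphi_\xi^{(j)}(z)=0.$$

The *noise margin* $\tau(\mu)$ is the infimum of $\operatorname{Var}\xi$ over all such $\xi$.

When all zeros are simple, the condition only says that $\varphi_\xi$ vanishes wherever $\varphi$ does. In every case it is unaffected by translating $\xi$.

**THEOREM 8.** *For every source law,*

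$$\Delta(\sigma)=0\ \text{ if }\ \sigma^2<\tau(\mu),\qquad\qquad\Delta(\sigma)>0\ \text{ if }\ \sigma^2>\tau(\mu).$$

The idea of the first half is as follows. Each zero of $\varphi$ produces a hyperplane of zeros of $\varphi_y$, which independent noise cannot remove. A representation that misses the direction of the source must attribute these hyperplanes to its own noise, and this costs power. The second half says that there is no other obstruction.

### 3.2. Sources with a margin of 0 dB

By a *PAM source* we mean one that is equiprobable on $m\ge2$ equally spaced points.

**PROPERTY 9.** *One always has $\tau(\mu)\le1$. If $\varphi$ has no real zero, then $\tau(\mu)=0$. If its least positive zero is $z_0$, then $\tau(\mu)\ge\pi^2/(4z_0^2)$. Uniform and PAM sources have $\tau(\mu)=1$.*

For example, a sinusoid with uniform phase has $\varphi(s)=J_0(\sqrt2s)$, so its margin exceeds $0.85$. Applying Theorem 8 to each source, and recalling Property 3(a), we obtain the following.

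**COROLLARY 10** (Identifiability). *Let $(M,x,v)$ have level $\sigma<1$, and let each $x_j$ be uniform or PAM. Then every representation of level $\sigma$ of the same law has $\tilde M=M\Lambda P$, with $\Lambda$ diagonal and $P$ a permutation. This fails at $\sigma=1$.*

The 0 dB limit met in the two-source experiment of [5, Section 5.2] is thus the exact limit of identifiability for those sources, against all noise laws at once. By Property 3(b), the fourth-order contrast does not achieve this uniformity.

## 4. Sources without real zeros

### 4.1. Sharpness of the cubic bound

Suppose that $\varphi$ has no real zero, and let $\psi=\log\varphi$, with $\psi(0)=0$. Consider the condition that, in the sense of distributions,

$$\psi'''(s)=-i\int e^{isr}\,\Theta(dr)\quad\text{for some finite signed measure }\Theta. \tag{4.1}$$

When it holds, let $\theta$ be the total variation of $\Theta$.

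**THEOREM 11.** *Let $\mu$ be a non-Gaussian source law such that $\varphi$ has no real zero.*

*(i) If (4.1) fails, then $0<\Delta(\sigma)=o(\sigma^3)$ as $\sigma\to0$.*

*(ii) If (4.1) holds, then $\Delta(\sigma)$ is of exact order $\sigma^3$ as $\sigma\to0$.*

*(iii) If (4.1) holds and $\Theta$ has no atom at $0$, then*

$$3.464<2\sqrt3\le\liminf_{\sigma\to0}\frac{\theta\,\Delta(\sigma)}{\sigma^3}\le\limsup_{\sigma\to0}\frac{\theta\,\Delta(\sigma)}{\sigma^3}<3.565.$$

A non-Gaussian infinitely divisible source with Lévy measure $L$ and a finite third absolute moment falls under (iii), with $\Theta(dr)=r^3L(dr)$. For Poisson and gamma sources, $\theta$ is the skewness. For a Laplace source, $\theta=\sqrt2$.

The nearly worst noise is easy to picture when $x_1$ is a centred Poisson variable with unit jumps. Tilting its direction by $\varepsilon$ makes each jump shift the second coordinate by $\varepsilon$. Let the noise be uniform on $[-\sqrt3\sigma,\sqrt3\sigma]$ in that coordinate. The shift then shows only at the two ends of the interval, where it displaces a mass $\varepsilon/(2\sqrt3\sigma)$. The noise can imitate this by making a unit jump of its own with that probability. It can afford probability $\sigma^2$, which gives $\varepsilon=2\sqrt3\,\sigma^3$. Appendix A.9 turns this picture into an exact equality of laws.

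### 4.2. Noise with higher moments

For an integer $p\ge2$, define $\Delta_p(\sigma)$ in the same way as $\Delta(\sigma)$, replacing (1.2) in both representations by

$$\mathrm E\,|u\cdot M^{-1}v|^p\le\sigma^p\quad\text{for all unit vectors }u.$$

Thus $\Delta_p\le\Delta_2=\Delta$.

**THEOREM 12.** *For every non-Gaussian source law, $\Delta_p(\sigma)=O(\sigma^{p+1})$ as $\sigma\to0$. This order is exact if the source is also infinitely divisible with a finite absolute moment of order $p+1$.*

Such a noise can perturb the cumulants of order $p$ by an amount of order $\sigma^p$. The mixing matrix is determined one order more precisely.

## 5. An estimator

Below the margin, identification is also stable under sampling. Let $\mathcal F$ be a finite set of source laws whose characteristic functions have only simple real zeros. Fix $K\ge1$ and $\sigma^2<\min_{\mu\in\mathcal F}\tau(\mu)$. Let $\mathcal M_N$ be the set of models (1.1) in dimension $N$ such that:

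- each source has its law in $\mathcal F$;
- the singular values of $M$ lie in $[1,K]$;
- $v$ has zero mean, is independent of $x$, and satisfies $\operatorname{Cov}v\preceq\sigma^2I$.

**ALGORITHM 13.** Given $T$ independent observations and a radius $R$:

(1) Compute their empirical characteristic function.

(2) Choose a model of $\mathcal M_N$ whose characteristic function minimizes, up to $T^{-1/2}$, the uniform distance to the empirical one on the ball $|t|\le R+1$.

(3) Return its mixing matrix $\hat M$.

**THEOREM 14.** *There are $R$ and $C$, depending only on $\mathcal F$, $\sigma$ and $K$, such that for all $N$ and $T$ and every model of $\mathcal M_N$,*

$$\mathrm E\,\max_j\operatorname{gap}_j(M,\hat M)\le C\sqrt{N/T}.$$

This covers uniform and PAM sources for every $\sigma<1$. It is a statement about the number of samples. We do not claim that step (2) can be carried out in polynomial time.

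## 6. Conclusions

Model (1.1) has a precise identifiability theory even when only the power of the noise is limited. For the non-Gaussian sources considered here, the ambiguity is $O(\sigma^3)$ and vanishes below the margin $\tau(\mu)$. It has exact order $\sigma^3$ precisely when $\varphi$ has no real zero and (4.1) holds.

Three points remain open: the exact constant in Theorem 11(iii), an efficient version of Algorithm 13, and the number of samples needed to reach accuracy $\sigma^3$ when there is no zero. That number may be large, since Lemma 5 uses frequencies of order $1/\sigma$.

## 7. Appendix A

### A.1. Proof of Lemma 4

Let $0<a\le\pi/2$. The even function $r\mapsto\cos r+r^2\sin a/(2a)$ has derivative $r(\sin a/a-\sin r/r)$. This is negative on $(0,a)$ and positive on $(a,\infty)$. Hence

$$\cos r\ge\cos a-\frac{\sin a}{2a}(r^2-a^2)\qquad\text{for all real }r.$$

Taking $r=t\cdot w$ and $a=\sigma|t|$ and averaging gives (a).

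Part (b) follows from the Cauchy–Schwarz inequality, since $\mathrm E|u\cdot w|^2\le\sigma^2|u|^2$ for real or complex $u$. For (c), we have $|\varphi_w|\ge\cos1>1/2$ and

$$\nabla^2\log\varphi_w=\frac{\nabla^2\varphi_w}{\varphi_w}-\frac{\nabla\varphi_w\nabla\varphi_w^T}{\varphi_w^2}. \tag{A.1}$$

The two terms have norms at most $2\sigma^2$ and $4\sigma^2$. □

### A.2. Proof of Lemma 5

Let $\varphi_j$, $\tilde\varphi_k$ be the characteristic functions of $x_j$, $\tilde x_k$, and let $h_j$, $\tilde h_k$ be the second derivatives of their logarithms. By (2.1),

$$\varphi_w(t)\prod_j\varphi_j(t_j)=\varphi_{\tilde w}(t)\prod_k\tilde\varphi_k(a_k\cdot t). \tag{A.2}$$

The left-hand side is non-zero on a dense open subset $\Omega$ of the ball $\sigma|t|<\pi/2$. On $\Omega$, taking logarithmic Hessians gives

$$\operatorname{diag}\big(h_j(t_j)\big)-A\operatorname{diag}\big(\tilde h_k(a_k\cdot t)\big)A^T=H(t). \tag{A.3}$$

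Multiply by $e_1^T$ on the left and by $b_k$ on the right. Since $A^Tb_k=e_k$,

$$B_{k1}h(t_1)-A_{1k}\tilde h_k(a_k\cdot t)=e_1^TH(t)b_k.$$

Subtract this identity at $t-rn_k$ from the same identity at $t+rn_k$. The terms in $\tilde h_k$ cancel because $n_k\perp a_k$. Both points lie in $\Omega$ for a dense set of $t$ near $se_1$. Letting $t\to se_1$ gives (2.3). □

### A.3. Proof of Theorem 6

We first find an index $k$ for which $|B_{k1}|$ is close to 1. Choose $|s|\le1$ with $|h(s)+1|=\gamma$. Subtract (A.3) at $0$ from (A.3) at $se_1$, and multiply by $B$ on the left and $B^T$ on the right. For some diagonal matrix $D$, we get

$$\big\|(h(s)+1)(Be_1)(Be_1)^T-D\big\|\le\rho,\qquad\rho=24\sigma^2(1+\sigma^2).$$

Comparing first the norms and then the diagonal entries gives

$$\gamma|Be_1|^2-\rho\le\|D\|\le\gamma\max_kB_{k1}^2+\rho.$$

By (2.2), some index $k$ therefore satisfies

$$B_{k1}^2\ge\frac1{1+\sigma^2}-\frac{48\sigma^2(1+\sigma^2)}{\gamma}. \tag{A.4}$$

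Fix this $k$, and assume $\sin\alpha_k>0$, since otherwise there is nothing to prove. As $\sigma^2\le\gamma/200\le0.035$, we have $|B_{k1}|\ge0.84$, $|b_k|\le1.02$ and $\sigma<1/4$.

Apply (2.3) with $|s|\le1$ and $|r|\le3/(4\sigma)$. It shows that

$$|h(s')-h(s'')|\le30\sigma^2\quad\text{if}\quad s',s''\in[-1,1]\ \text{ and }\ |s'-s''|\le\ell:=\frac{3\sin\alpha_k}{2\sigma}.$$

Any point of $[-1,1]$ is reached from $0$ in at most $1+1/\ell$ such steps, and $h(0)=-1$. Hence $\gamma\le30\sigma^2(1+1/\ell)$. Since $30\sigma^2\le0.15\gamma$, we conclude that

$$\sin\alpha_k\le\frac{2\sigma}{3}\cdot\frac{30\sigma^2}{0.85\,\gamma}\le\frac{24\sigma^3}{\gamma}.\qquad\square \tag{A.5}$$

### A.4. Proof of Theorem 8 below the margin

Suppose that no $a_k$ is parallel to $e_1$. Each map $u\mapsto a_k\cdot u$ is then a non-constant affine function on the hyperplane $u_1=1$. All the zero sets involved are countable and exclude $0$. So for almost every $u$ in this hyperplane,

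$$\tilde\varphi_k(z\,a_k\cdot u)\ne0\qquad\text{for every }k\text{ and every zero }z\text{ of }\varphi.$$

Put $t=su$ in (A.2). Near each such $z$, the characteristic function of $u\cdot\tilde w$ equals $\varphi(s)$ times a $C^2$ function. By Leibniz's rule, $u\cdot\tilde w$ absorbs the zeros of $\mu$. Therefore $\tau(\mu)\le\sigma^2|u|^2$ by (2.2). Letting $u\to e_1$ gives $\tau(\mu)\le\sigma^2$. □

### A.5. Proof of Property 9

The first two assertions follow by taking $\xi=x_1$ and $\xi=0$. The third follows from Lemma 4(a).

Let $\mu$ be PAM with $m$ points and spacing $d$, and let $\xi$ be centred and absorb its zeros. Then $\varphi_\xi(2\pi j/(md))=0$ whenever $m\nmid j$. Hence the law of $\xi$ modulo $md$ is invariant under translation by $d$. Let $\bar\xi$ be the representative of $\xi$ in $[-md/2,md/2)$. Its law is a mixture of translates of $\mu$, so

$$\mathrm E\xi^2\ge\mathrm E\bar\xi^2\ge1.$$

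If $\mu$ is uniform, then $\xi$ modulo $2\sqrt3$ is uniform, and the same inequality holds. □

### A.6. Tools for the lower bounds

All the lower bounds come from random vectors $w,\tilde w$ in the plane, of finite variance, such that

$$\varphi(t_1)\,\varphi_w(t)=\varphi(t_1+\varepsilon t_2)\,\varphi_{\tilde w}(t)\qquad(t\in\mathbb R^2). \tag{A.6}$$

Such vectors have the same mean, which we subtract. Padding them with zeros gives two representations of one law, with $M=I$, $\tilde M=I+\varepsilon e_2e_1^T$ and $\tilde x=x$. Their gap is $\varepsilon/\sqrt{1+\varepsilon^2}$.

For a signed measure $\nu$, write

$$\hat\nu(u)=\int e^{iu\cdot\zeta}\nu(d\zeta),\qquad\|\nu\|_p=\int(1+|\zeta|)^p\,|\nu|(d\zeta).$$

These norms are submultiplicative under convolution. The Cauchy–Schwarz inequality also gives

$$\|\nu*\nu'\|_2\le2\|\nu\|_2\|\nu'\|_0+2\|\nu\|_0\|\nu'\|_2,\qquad\|\nu^{*n}\|_2\le n^2\|\nu\|_2\|\nu\|_0^{n-1}. \tag{A.7}$$

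We take $p=2$ except in the proof of Theorem 12. Convolve the probability densities proportional to $(1+s^2)^{-p}$ and $(\sin s/s)^{2p}$, and rescale the result to have a prescribed variance $\beta>0$. Call it $\omega_1$, and put $\omega=\omega_1\otimes\omega_1$. Then $\omega$ is even, $\|\omega\|_p<\infty$, and $\hat\omega$ has compact support. Moreover, for each $R$ there is $c_R>0$ such that

$$\omega(\zeta-a)\ge c_R\,\omega(\zeta)\qquad\text{for all }\zeta\text{ and all }|a|\le R. \tag{A.8}$$

The next lemma converts nearly positive solutions of (A.6) into positive ones.

**LEMMA 15.** *Let $P,\tilde P$ be positive measures on $\mathbb R^2$ of mass at least $1/2$, with $\|P\|_2,\|\tilde P\|_2\le C_0$. Let $\nu,\tilde\nu$ be signed measures, and put $\rho=\|\nu-P\|_2+\|\tilde\nu-\tilde P\|_2$. There is $c>0$, depending only on $C_0$ and $\omega$, with the following property. If $\rho\le c/2$, then some positive measure $g$ satisfies*

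$$\nu*g\ge0,\qquad\tilde\nu*g\ge0,\qquad\|g-\omega\|_2\le2\|\omega\|_2\,\rho/c.$$

*Proof.* By Chebyshev's inequality, $P$ and $\tilde P$ give mass at least $1/4$ to a disc depending only on $C_0$. By (A.8), $P*\omega\ge c\,\omega$ and $\tilde P*\omega\ge c\,\omega$ for some $c>0$. Put

$$\chi=|\nu-P|+|\tilde\nu-\tilde P|,\qquad g=\omega*\sum_{n\ge0}(\chi/c)^{*n}.$$

The series converges and gives the stated bound. We have $P*g\ge cg$ and $\chi*g=c(g-\omega)\le cg$. Hence $\nu*g\ge P*g-\chi*g\ge0$, and likewise for $\tilde\nu$. □

The second lemma is spectral synthesis at isolated points. Let $\mathcal L$ be the algebra of integrable functions $f$ on $\mathbb R$ with $\|f\|_2<\infty$, in the weighted norm above. We use Wiener's lemma for this Beurling algebra [17]: if $f_0\in\mathcal L$ and $\hat f_0$ has no zero on a compact set, then $\hat f_0\hat f=1$ on that set for some $f\in\mathcal L$.

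**LEMMA 16.** *If a variable with law $P_0$ absorbs the zeros of $\mu$, then $P_0*\omega_1$ is a limit in $\mathcal L$ of functions $\mu*f$ with $f\in\mathcal L$ real.*

*Proof.* Let $F$ be measurable, with $F(s)=O(1+s^2)$, and suppose it annihilates $\mu*\mathcal L$. This means that

$$\int F(s+r)\,\mu(dr)=0\qquad\text{for almost all }s. \tag{A.9}$$

By the Hahn–Banach theorem, it suffices to show that $F$ annihilates $P_0*\omega_1$.

Convolve $F$ with an even Schwartz function whose transform has compact support and equals $1$ on the support of $\hat\omega_1$. This preserves the growth bound, equation (A.9) and the integral against $P_0*\omega_1$. So we may assume that $F$ has compact spectrum.

Apply Wiener's lemma to the convolution of $\mu$ with a Gaussian density. It shows that every function whose transform is smooth and compactly supported away from the zeros of $\varphi$ belongs to $\mu*\mathcal L$. The spectrum of $F$ is thus a finite set of zeros of $\varphi$, and

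$$F(s)=\sum_zq_z(s)e^{izs}$$

with non-zero polynomials $q_z$. The growth of $F$ forces $\deg q_z\le2$. Equation (A.9) now reads

$$\sum_j\frac{q_z^{(j)}(s)\,\varphi^{(j)}(z)}{i^j\,j!}=0\qquad\text{for each }z.$$

The non-zero derivatives of $q_z$ have distinct degrees, so $\varphi^{(j)}(z)=0$ for all $j\le\deg q_z$. By Definition 7, the same holds for $\hat P_0$. Hence (A.9) holds with $P_0$ in place of $\mu$. Integrating it against $\omega_1$ finishes the proof. □

### A.7. Proof of Theorem 8 above the margin

Choose a centred $\xi$, with law $P_0$, that absorbs the zeros of $\mu$, and choose $\beta$, so that $\operatorname{Var}\xi+2\beta<\sigma^2$. Put $P=(P_0*\omega_1)\otimes\omega_1$. Let $\mu_a$ be the law of $x_1a$ for $a\in\mathbb R^2$. For real $f\in\mathcal L$, define

$$\tilde\nu=\mu_{e_1}*(f\otimes\omega_1),\qquad\nu=\mu_{e_1+\varepsilon e_2}*(f\otimes\omega_1).$$

Then $\mu_{e_1}*\nu=\mu_{e_1+\varepsilon e_2}*\tilde\nu$ exactly.

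By Lemma 16, $f$ can be chosen to make $\|\tilde\nu-P\|_2$ arbitrarily small. For fixed $f$, we have $\|\nu-\tilde\nu\|_2\to0$ as $\varepsilon\to0$, by continuity of translation and dominated convergence.

Apply Lemma 15 with $\tilde P=P$. The positive measures $\nu*g$ and $\tilde\nu*g$ have equal mass, and after normalization they satisfy (A.6). Their covariances can be made arbitrarily close to that of $P*\omega$, which is

$$\operatorname{diag}(\operatorname{Var}\xi+2\beta,\ 2\beta)\prec\sigma^2I.$$

For small $\varepsilon>0$, both representations therefore have level $\sigma$, and their gap is positive. □

### A.8. Upper bounds in Theorems 11 and 12

*Theorem 11.* Suppose that $\lambda_0=\limsup_{\sigma\to0}\Delta(\sigma)/\sigma^3$ is positive. Take a sequence of pairs of representations that attains it, and in each pair the index $k$ of (A.4). By (A.5), after passing to a subsequence, $\sin\alpha_k/\sigma^3\to\lambda$ with $\lambda_0\le\lambda<\infty$. Also $|B_{k1}|\to1$ and $|b_k|\to1$.

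Fix $0<u<\pi/2$ and a smooth, compactly supported complex function $f$ with $\int f=0$. Put $r=u/\sigma$ in (2.3), multiply by $f(s)/\sigma^2$ and integrate in $s$. The modulus of the left-hand side tends to $2u\lambda|\int hf'|$.

The right-hand side consists of four terms, one for each noise and each sign. All are treated alike, so consider the term for $w$ at $t=se_1+rn_k$. By Lemma 4, uniformly on the support of $f$,

$$\varphi_w(t)=\varphi_w(rn_k)+O(\sigma),\qquad\sigma^{-1}\nabla\varphi_w(t)=\sigma^{-1}\nabla\varphi_w(rn_k)+O(\sigma),$$

and $|\varphi_w(rn_k)|\ge\cos u$. After division by $\sigma^2$, the second term of (A.1) is therefore constant in $s$ up to $O(\sigma)$. Its integral against $f$ tends to $0$. The first term of (A.1) contributes

$$-\frac{\mathrm E\big[w_1\,(b_k\cdot w)\,e^{ir\,n_k\cdot w}\,\hat f(w_1)\big]}{\sigma^2\,\varphi_w(rn_k)}+O(\sigma).$$

By the Cauchy–Schwarz inequality, this has modulus at most $\sup|\hat f|/\cos u+o(1)$. Adding the four terms, we obtain

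$$\Big|\int hf'\Big|\le\frac{2}{\lambda\,u\cos u}\,\sup|\hat f|.$$

By the Hahn–Banach and Riesz theorems, $h'=\psi'''$ agrees, on test functions of zero mean, with the Fourier transform of a measure of total variation at most $2/(\lambda u\cos u)$. The two distributions differ by a constant, which is the transform of an atom at $0$. So (4.1) holds, with $\Theta$ real because $\psi(-s)=\overline{\psi(s)}$, and

$$\lambda_0\,|\Theta|(\mathbb R\setminus\{0\})\le\frac2{u\cos u}.$$

This proves the estimate in (i); positivity there comes from Theorem 8. Taking $u=0.86$ gives the upper bound in (iii). The upper bound in (ii) is Theorem 6.

*Theorem 12.* The function $h$ is not a polynomial on $(-1,1)$. Otherwise $\varphi$ would be the exponential of a polynomial near $0$, hence everywhere, and $\mu$ would be Gaussian by Marcinkiewicz's theorem [5, Lemma 8]. So some smooth $f$, compactly supported in $(-1,1)$, has $\int hf^{(p-1)}\ne0$.

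Take $k$ as in (A.4) and $r=1/(2\sigma)$, and integrate (2.3) against $f^{(p-2)}$. Since $r\sin\alpha_k\to0$ by (A.5), the left-hand side has modulus

$$(1+o(1))\,\frac{\sin\alpha_k}{\sigma}\,\Big|\int hf^{(p-1)}\Big|.$$

On the right-hand side, integrate by parts $p-2$ times. This produces directional derivatives of order $p$ of $\log\varphi_w$ and $\log\varphi_{\tilde w}$. By Hölder's inequality and (2.2), directional derivatives of order $j\le p$ of $\varphi_w$ and $\varphi_{\tilde w}$ are $O(\sigma^j)$. Both functions exceed $1/2$ in modulus at the points concerned. The right-hand side is therefore $O(\sigma^p)$, and $\sin\alpha_k=O(\sigma^{p+1})$. □

### A.9. Lower bounds in Theorems 11 and 12

Assume (4.1), and write $w=\sigma W$, $\tilde w=\sigma\tilde W$. Equation (A.6) becomes

$$\varphi_W=e^{D}\varphi_{\tilde W},\qquad D(u)=\psi\Big(\frac{u_1+\varepsilon u_2}\sigma\Big)-\psi\Big(\frac{u_1}\sigma\Big). \tag{A.10}$$

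*Step 1: $D$ is the transform of a measure on the support of $\hat\omega$.* Integrating (4.1) twice gives

$$\psi'(s)=-s+i\int\frac{e^{isr}-1-isr}{r^2}\,\Theta(dr).$$

With $q=(1,\vartheta\varepsilon)$, we also have

$$D(u)=\frac{\varepsilon u_2}{\sigma}\int_0^1\psi'\Big(\frac{q\cdot u}{\sigma}\Big)\,d\vartheta.$$

Let $\eta$ be a real Schwartz function on $\mathbb R^2$ with $\hat\eta=1$ on the support of $\hat\omega$. Put $\eta_2=-\partial_2\eta$, so that $\hat\eta_2=iu_2\hat\eta$. Define

$$f_{\rho,q}(\zeta)=\rho^{-2}\big[\eta_2(\zeta-\rho q)-\eta_2(\zeta)+\rho\,q\cdot\nabla\eta_2(\zeta)\big],$$

extended by continuity to $\rho=0$. The two preceding formulas show that the real measure

$$d=\frac{\varepsilon}{\sigma^3}\int_0^1\Big[\int f_{r/\sigma,\,q}\ \Theta(dr)-\sigma\,q\cdot\nabla\eta_2\Big]d\vartheta \tag{A.11}$$

has transform $\hat\eta D$. In particular, its total mass is zero. For $\varepsilon\le1$,

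$$\|f_{\rho,q}\|_p\le C(1+|\rho|)^{p-2}. \tag{A.12}$$

This follows from Taylor's formula when $|\rho|\le1$, and by bounding the three terms separately when $|\rho|>1$.

*Step 2: the order of magnitude.* Suppose that $\int|r|^{p-2}|\Theta|(dr)<\infty$. This is automatic for $p=2$. It also holds for an infinitely divisible source with a finite absolute moment of order $p+1$.

Take $\varepsilon=\sigma^{p+1}$. By (A.11) and (A.12), $\|d\|_p$ stays bounded as $\sigma\to0$. Let the laws of $W$ and $\tilde W$ be the convolutions of $\omega$ with the compound Poisson laws whose Lévy measures are $d^+$ and $d^-$, the positive and negative parts of $d$. These parts have equal mass, so (A.10) holds.

Both laws have $\|\cdot\|_p$ at most $\|\omega\|_p\exp\|d\|_p$, which is bounded. Hence $\Delta_p(C'\sigma)\ge\sigma^{p+1}/2$ for some constant $C'$ and all small $\sigma$. This proves the lower bounds in Theorem 11(ii) and Theorem 12.

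*Step 3: the constant.* Now let $p=2$, suppose $\Theta\{0\}=0$, and take $\varepsilon=2\sqrt3\,\sigma^3/\theta$. The variance $\beta$ is fixed and $\sigma\to0$. For measures, $o(1)$ refers to the norm $\|\cdot\|_2$.

By (A.12), the range $|r|\le\sqrt\sigma$ contributes $o(1)$ to (A.11). Outside this range, the last two terms of $f_{r/\sigma,q}$ have norm $O(\sqrt\sigma)$. Therefore

$$d=2\sqrt3\ \eta_2*\Xi+o(1),\qquad\Xi=\frac1\theta\int_0^1\!\!\int_{|r|>\sqrt\sigma}\frac{\sigma^2}{r^2}\,\delta_{rq/\sigma}\ \Theta(dr)\,d\vartheta,$$

where $\delta_a$ is the unit mass at $a$. Directly from its definition, $\Xi$ satisfies

$$\|\Xi\|_0\le\sigma,\qquad\int\zeta_1^2\,|\Xi|(d\zeta)\le1,\qquad\int\zeta_2^2\,|\Xi|(d\zeta)\le\varepsilon^2. \tag{A.13}$$

Thus $\|d\|_0\to0$ while $\|d\|_2$ stays bounded. By (A.7), the convolution exponential satisfies $\exp^*d=\delta_0+d+o(1)$.

Let $U$ be the uniform law on $\{0\}\times[-\sqrt3,\sqrt3]$, and let $\delta_\pm$ be the unit masses at $(0,\pm\sqrt3)$. Since $\omega*\eta=\omega$,

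$$2\sqrt3\ U*\omega*\eta_2=(\delta_+-\delta_-)*\omega.$$

Define the positive measures $\Gamma_\pm=\Xi^+*\delta_\pm+\Xi^-*\delta_\mp$. Then $\Gamma_+-\Gamma_-=\Xi*(\delta_+-\delta_-)$. Put

$$\tilde\nu=(U+\Gamma_-)*\omega,\qquad\nu=\tilde\nu*\exp^*d.$$

The transform of $\nu$ is exactly $e^D$ times that of $\tilde\nu$. By (A.7) and (A.13), $\Gamma_-*d=o(1)$. Hence

$$\nu=\tilde\nu+U*\omega*d+o(1)=(U+\Gamma_+)*\omega+o(1).$$

Apply Lemma 15 with $P=(U+\Gamma_+)*\omega$ and $\tilde P=\tilde\nu$, and normalize $\nu*g$ and $\tilde\nu*g$. We obtain two probability laws that satisfy (A.10) and equal $(U+\Gamma_\pm)*\omega*\omega+o(1)$.

The matrix of second moments of $U$ is $\operatorname{diag}(0,1)$. By (A.13), those of $\Gamma_\pm$ are at most $\operatorname{diag}(1,0)+o(1)I$. So both covariances are at most $(1+2\beta+o(1))I$. For small $\sigma$, both representations then have level $(1+2\beta)\sigma$, and

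$$\Delta\big((1+2\beta)\sigma\big)\ge(1-o(1))\,\frac{2\sqrt3\,\sigma^3}{\theta}.$$

Since $\beta>0$ is arbitrary, Theorem 11(iii) follows. □

### A.10. Proof of Theorem 14

All constants here depend only on $\mathcal F$, $\sigma$ and $K$. Note that $\sigma<1$ by Property 9.

*Step 1: choice of $R$.* There are $R$ and $c_0\in(0,1]$ with the following property. For every $\mu\in\mathcal F$ and every centred $\xi$ of variance at most $\sigma^2$, some zero $z$ of $\varphi$ satisfies $|z|\le R$ and $|\varphi_\xi(z)|\ge c_0$.

Otherwise, for some $\mu\in\mathcal F$, a weak limit of counterexamples would have variance at most $\sigma^2$ and a characteristic function vanishing at every zero of $\varphi$. These zeros are simple, so this contradicts $\sigma^2<\tau(\mu)$.

*Step 2: a Lipschitz bound.* Suppose that two models of $\mathcal M_N$ have characteristic functions within $\delta$ of each other on $|t|\le R+1$. We show that $\operatorname{gap}_1(M,\tilde M)\le C\delta$. The same argument applies to every column.

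Multiply both models by $M^{-1}$, and keep the notation of Section 2. Since $\|M^{-1}\|\le1$, the bound $\delta$ still holds on this ball, and $\operatorname{Cov}\tilde w\preceq\sigma^2I$. The singular values of $A$ lie in $[1/K,K]$.

Take $z$ from Step 1, for the law of $x_1$ and for $\xi=\tilde w_1$. Consider the points $t=ze_1+u$ with $u\perp e_1$ and $|u|\le\rho=\min\{c_0/2,\,1/(2K)\}$. At these points the characteristic function of the first model vanishes, while $|\varphi_{\tilde w}(t)|\ge c_0/2$ by Lemma 4(b). Hence

$$\prod_k|\tilde\varphi_k(a_k\cdot t)|\le2\delta/c_0. \tag{A.14}$$

Let $S=\{k:|zA_{1k}|>1/2\}$, so that $|S|\le4K^2R^2$. For $k\notin S$ we have $|a_k\cdot t|\le1$, and so

$$|\tilde\varphi_k(a_k\cdot t)|\ge\cos(a_k\cdot t)\ge e^{-(a_k\cdot t)^2}.$$

The product of these factors is at least $e^{-K^2(R+1)^2}$. If $S$ is empty, $\delta$ is thus bounded below and the claim is trivial.

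Otherwise, let $Z$ be the finite set of all zeros in $|s|\le K(R+1)$ of the characteristic functions of the laws in $\mathcal F$. Since they are simple, $|\tilde\varphi_k(s)|\ge c\operatorname{dist}(s,Z)$ on that interval.

Let $a_k^\perp$ be the projection of $a_k$ orthogonal to $e_1$. We may assume that none of these vanishes. Draw $u$ uniformly from the ball of radius $\rho$ in the span of $\{a_k^\perp:k\in S\}$. This span has bounded dimension, so for $k\in S$ the variable $a_k\cdot u/|a_k^\perp|$ has a bounded density. By a union bound, for a small constant $c'>0$, some $u$ satisfies

$$\operatorname{dist}(a_k\cdot t,Z)\ge c'|a_k^\perp|\qquad\text{for all }k\in S.$$

Now (A.14) gives $\prod_{k\in S}|a_k^\perp|\le C\delta$.

For $k\ne l$, some combination of $a_k$ and $a_l$ with a unit vector of coefficients is orthogonal to $e_1$. Its norm is at least $1/K$, so $|a_k^\perp|+|a_l^\perp|\ge1/K$. At most one factor of the last product is therefore below $1/(2K)$, and $\min_k|a_k^\perp|\le C\delta$. Since $|a_k|\ge1/K$, the claim follows.

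*Step 3: sampling error.* Let $\delta_T$ be the uniform distance on $|t|\le R+1$ between the empirical and the true characteristic functions. Symmetrization and the contraction principle [13, Theorem 4.12], applied to the 1-Lipschitz functions $\cos-1$ and $\sin$, give

$$\mathrm E\,\delta_T\le8(R+1)\sqrt{\mathrm E|y|^2/T}\le8(R+1)\sqrt{(K^2+1)N/T}.$$

The choice in Algorithm 13 can be made measurably, within a countable family of models that is dense for this distance. The chosen model is within $2\delta_T+T^{-1/2}$ of the true one. Step 2 completes the proof. □
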